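# Combining Hotelling tests on random subsets: a sharp power bound for monotone rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The Simes–Hotelling test compares two Gaussian mean vectors in dimension $p>n$ by combining the p-values of $B$ Hotelling tests on random subsets of $m$ coordinates. We ask how much a different combination could gain. Assume that $m/n\to\xi\in(0,1)$, $B\to\infty$ and $\log B=o(\min\{n,p/n\})$. The alternative is a dense Gaussian random shift with mean noncentrality $\lambda$, under a well-conditioned covariance matrix. Put $\theta=\lim(\lambda/p)\sqrt{m(1-\xi)\log B}$.

We prove that every monotone combination with asymptotic level $\alpha$ under all covariance matrices has limiting power at most $\min\{1,\alpha/\bar\Phi(\sqrt{2\theta})\}$. This is sharp for every $\theta>0$. The Simes combination has limiting power $\min\{1,\alpha e^\theta\}$. At $\alpha=0.05$, the signal it needs for full power can therefore be reduced by a factor approaching $2.21$, and no monotone rule does better. The monotonicity assumption cannot be dropped: when $p\le n^2$ and $B\ge p$, a valid non-monotone rule detects $\lambda\gg\sqrt p$, the optimal rate among all tests.

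## 1 Introduction

Let $X_1,\dots,X_{n_X}\sim N(\mu_X,\Sigma)$ and $Y_1,\dots,Y_{n_Y}\sim N(\mu_Y,\Sigma)$ be independent samples in $\mathbb R^p$, with $\Sigma$ positive definite and unknown. We test
$$H_0:\mu_X=\mu_Y\qquad\text{against}\qquad H_1:\mu_X\ne\mu_Y$$
when $p$ exceeds $n=n_X+n_Y$.

Frostig and Benjamini [5] proposed applying Hotelling's test to many random subsets of coordinates and combining the results by the Simes test [15]. Their procedure, SH, uses the covariance within each subset and needs no permutations. They recommend $B=p\log p$ subsets of size $m=n/2$. We determine how much power against dense shifts can be gained by replacing the Simes step.

### 1.1 Hotelling tests on random subsets

Let $\hat\Sigma$ be the pooled covariance estimator, and put
$$g=\sqrt{n_Xn_Y/n}\,(\bar X-\bar Y),\qquad W=(n-2)\hat\Sigma,\qquad k=n-1-m .$$
Then $g\sim N(\eta,\Sigma)$ independently of $W$, where $\eta=\sqrt{n_Xn_Y/n}\,(\mu_X-\mu_Y)$. For a set $S$ of $m$ coordinates, define
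$$T_S=g_S'W_S^{-1}g_S .$$
Under $H_0$, $(k/m)T_S\sim F_{m,k}$. We write $T$ for a variable with the null law of $T_S$.

The subsets $S_1,\dots,S_B$ are drawn independently and uniformly. They give statistics $T_1,\dots,T_B$ and p-values $P_1,\dots,P_B$. The SH test rejects when $\min_i BP_{(i)}/i\le\alpha$.

### 1.2 Combination rules

A *combination rule* is a measurable function $\varphi:[0,1]^B\to[0,1]$. It rejects with probability $\varphi(P_1,\dots,P_B)$. The rule is *monotone* if $\varphi$ is nonincreasing in each argument. This class contains the Simes, Bonferroni, Fisher, Stouffer, Cauchy and harmonic mean rules, with any critical values. A sequence of rules is *valid* if
$$\limsup_{n\to\infty}\ \sup_{\Sigma\succ0}\ E_{H_0,\Sigma}\,\varphi(P_1,\dots,P_B)\le\alpha .$$

Lopes, Jacob and Wainwright [12] found the power of a single projected Hotelling test. Thulin [17] averaged over random subsets and calibrated by permutation. Such a test returns to the data, so it is not a combination rule. Ouyang et al. [13] combined random projections by the Cauchy rule, and proved consistency for fixed $B$ when the noncentrality is much larger than $p/\sqrt n$.

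Two earlier optimality results are related. Szabó et al. [16] gave lower bounds for combining statistics from *independent* studies. Vovk, Wang and Wang [18] showed that no symmetric merging function valid under *arbitrary* dependence improves on Simes. Our rules need only be valid for the dependence that Gaussian data can produce, and this leaves room for improvement. We know of no earlier bound covering all monotone rules in this setting.

Section 2 states the lower bound, and Section 3 gives a test showing that it is sharp. Section 4 discusses $m$ and $B$. Section 5 treats random projections and non-monotone rules. The proofs are in the supplementary material.

## 2 The lower bound

All limits are as $n\to\infty$. We use two conditions.

**(A1)** $m/n\to\xi\in(0,1)$, $\;B\to\infty$, $\;\log B=o(n)$ and $\;n\log B=o(p)$.

**(A2)** Under the alternative, the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$ for a constant $C_0$, and $\eta\sim N(0,\tau^2\Sigma)$.

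For $B=\lceil p\log p\rceil$, the conditions on $B$ hold when $p\gg n\log n$ and $\log p=o(n)$. The eigenvalue bounds hold for autoregressive matrices and for blocks of bounded size, with a fixed correlation parameter below one. They are not imposed under the null.

Under (A2), the shift has a uniformly random direction in the Mahalanobis metric, and *power* means power averaged over $\eta$. The noncentrality $\eta'\Sigma^{-1}\eta$ is $(1+o_P(1))\lambda$, where $\lambda=p\tau^2$. Whenever $\theta$ appears, we assume that the limit
$$\theta=\lim\ \frac{\lambda}{p}\sqrt{m(1-\xi)\log B}$$
exists in $[0,\infty)$. Write $\bar\Phi$ for the standard normal tail and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

**Theorem 2.1.** *Under (A1) and (A2), every valid sequence of monotone rules satisfies*
$$\limsup\ \mathrm{Power}(\varphi)\ \le\ \min\Big\{1,\ \frac{\alpha}{\bar\Phi(\sqrt{2\theta})}\Big\}.\tag{2.1}$$
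*The rules may be randomized, and may depend on the $\tau$ and $\Sigma$ of the alternative.*

Informally, the alternative raises the normal score of each subset by $\theta/\sqrt{2\log B}$. A null with common correlation $\gamma^2/(2\log B)$ between the scores raises them all by a random amount, and also shrinks them slightly. Only scores up to about $\sqrt{2\log B}$ are ever sampled. On that range, the null scores exceed the alternative scores with probability about $\bar\Phi(\theta/\gamma+\gamma/2)$. This probability is largest at $\gamma=\sqrt{2\theta}$.

The proof realizes this effect for exact Hotelling statistics on overlapping subsets, using a covariance matrix with about $n/\log B$ strong factors. Normal models with a vanishing common correlation were used by Finner, Dickhaus and Roters [4], and recently by Lei [11], to study the error rates of the Simes and Benjamini–Hochberg procedures. We use the same scale to bound the power of a whole class of rules.

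The same coupling gives the power of SH. This calculation does not rely on the validity of SH.

**Theorem 2.2.** *Under (A1) and (A2), the power of SH tends to $\min\{1,\alpha e^\theta\}$.*

## 3 The proposed test

Fix $\zeta\in(0,1)$ and $\alpha<1/2$.

**Algorithm (exponential average).**

1. Compute $T_1,\dots,T_B$ as in SH.
2. Set $\beta=\zeta\sqrt{(n-m)^3\log B/(mn)}$ and $c_n=E\big[e^{\beta T}\mathbf 1\{T\le 2m/k\}\big]$.
3. Compute $M=(Bc_n)^{-1}\sum_{i=1}^Be^{\beta T_i}$.
4. Reject if $M\ge\exp(z_\alpha^2/2)$.

The constant $c_n$ is a one-dimensional integral under the $F$ distribution. The rule is monotone and uses no permutations.

The statistic $M$ is approximately an average of e-values, for which Markov's inequality would suggest the threshold $1/\alpha$. Shape constraints can lower such thresholds [1]. Here $\log M$ is convex in $g$, so we can use an inequality of Gozlan, Madiman, Roberto and Samson [6], found independently by van Handel.

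**Theorem 3.1.**

*(a) Suppose that $m/n\to\xi\in(0,1)$ and $\log B=o(n)$. For every $u>0$,*
$$\limsup\ \sup_{\Sigma\succ0}P_{H_0,\Sigma}(M\ge e^u)\le\bar\Phi(\sqrt{2u}).$$
*This holds for any $p\ge m$, and for any subsets chosen independently of the data.*

*(b) Under (A1) and (A2), $P(M\ge e^u)\to1$ for every $u<\zeta\theta$.*

**Corollary 3.2.** *Assume (A1) and (A2). The proposed test is valid, and its power tends to one if $\zeta\theta>z_\alpha^2/2$. For every $\theta>0$, the right side of (2.1) is the supremum of the limiting powers of valid monotone rules.*

*Proof.* For the first statement take $u=z_\alpha^2/2$. For the second, take $0<u<\zeta\theta$ and
$$\varphi=\min\{1,\alpha/\bar\Phi(\sqrt{2u})\}\,\mathbf 1\{M\ge e^u\}.$$
This rule is valid by (a), and its power tends to $\min\{1,\alpha/\bar\Phi(\sqrt{2u})\}$ by (b). Let $\zeta\uparrow1$ and $u\uparrow\theta$. ∎

The threshold for full power is thus $\theta=\log(1/\alpha)$ for SH and $\theta=z_\alpha^2/2$ for the best monotone rules. Their ratio is $2.21$ at $\alpha=0.05$ and $1.70$ at $\alpha=0.01$. It tends to one as $\alpha\to0$.

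| $\theta$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| SH | 0.082 | 0.136 | 0.224 | 0.369 | 1 |
| Sharp bound (2.1) | 0.315 | 0.636 | 1 | 1 | 1 |

*Table 1: Limiting power at $\alpha=0.05$.*

## 4 Considerations for choosing $m$ and $B$

Under (A1) and (A2), the parameters $m$ and $B$ enter only through $\theta$. The factor $m(1-\xi)$ is largest at $\xi=1/2$. This justifies the choice $m=n/2$ of [5, 12] among proportional subset sizes, both for SH and for the best monotone rules.

The choice $B=p\log p$ is based on sampling every coordinate. Against dense shifts, power does not level off at that point. Throughout the range (A1), squaring $B$ divides the required signal by $\sqrt2$. However, no $B$ in this range reaches the optimal rate.

**Corollary 4.1.** *Under (A1) and (A2), if $\lambda=O(\sqrt p)$, then every valid monotone rule has limiting power at most $2\alpha$.*

*Proof.* We have $\theta=0$, because $n\log B/p\to0$. ∎

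For comparison, suppose that $\Sigma$ is known. The test based on $g'\Sigma^{-1}g$ then has limiting power $\bar\Phi(z_\alpha-C/\sqrt2)$ at $\lambda=C\sqrt p$. No test has nontrivial power at $\lambda=o(\sqrt p)$, since the Kullback–Leibler divergence of the alternative from the null is at most $p\tau^4/4$. Valid monotone rules therefore miss the optimal rate by a factor of order $\sqrt{p/(n\log B)}$.

## 5 Extensions

### 5.1 Random projections

**Proposition 5.1.** *Theorems 2.1, 2.2 and 3.1 remain true when the subsets are replaced by independent $p\times m$ projection matrices with i.i.d. standard normal entries.*

In particular, (2.1) covers every valid calibration of the Cauchy combination of random projections studied in [13].

### 5.2 Non-monotone rules

The null used for Theorem 2.1 shrinks the spread of the statistics, and a non-monotone rule can notice this. Hartung [8] used the spread of normal scores to estimate a common correlation. The following rule uses it without assuming any form for the correlation.

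Put $z_i=(T_i-ET)/\mathrm{sd}(T)$, $\bar z=B^{-1}\sum z_i$ and $\hat s^2=B^{-1}\sum(z_i-\bar z)^2$. Reject when
$$\bar z\ \ge\ K\sqrt{|\hat s^2-1|+1/n}.\tag{5.1}$$

**Theorem 5.2.** *Suppose that $m/n\to\xi\in(0,1)$ and $p\ge n$. The number $B$ is arbitrary.*

*(a) There is a constant $K=K(\alpha,\xi)$ for which (5.1) is valid.*

*(b) Under (A2), its power tends to one if $\tau^2\gg p^{-1/2}+n^{-1}+n^{-1/2}B^{-1/4}$. When $p\le n^2$ and $B\ge p$, this condition is $\lambda\gg\sqrt p$.*

For example, take $p=n^2$ and $B=\lceil p\log p\rceil$. Valid monotone rules need $\lambda$ of order $n^{3/2}/\sqrt{\log n}$. Rule (5.1), applied to the same p-values, needs only $\lambda\gg n$. The constant $K$ is not explicit, so this rule serves as an example and not as a practical recommendation.

## Conclusions

Under (A1) and (A2), the Simes combination has the best rate available to valid monotone rules, but not the best constant. The exponential average approaches that constant. A better rate requires either a non-monotone rule or information beyond the list of p-values.

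| Rule | Threshold in $\lambda$ for full limiting power |
|---|---|
| SH | $\log(1/\alpha)\;p/\sqrt{m(1-\xi)\log B}$ |
| Best valid monotone rules | $\tfrac12z_\alpha^2\;p/\sqrt{m(1-\xi)\log B}$ |
| Rule (5.1), when $p\le n^2$ and $B\ge p$ | order $\sqrt p$ |

*Table 2: Summary under (A1) and (A2), for $\alpha<1/2$.*

These results are asymptotic, and we make no claim about their accuracy at small sample sizes. The sharp bound does not cover $p=O(n\log B)$, or $B$ exponential in $n$. It also does not address sparse shifts or ill-conditioned alternatives, where SH performs especially well in the simulations of [5].

# Supplementary Materials

## S1 Notation and lemmas

Throughout, $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. We use the Gaussian concentration and Poincaré inequalities [10], and three further published results.

**(F1)** [6, Theorem 1.4, based on 3]. If $Z$ is a standard Gaussian vector, $F$ is convex and $Ee^{F(Z)}=1$, then $P(F(Z)\ge u)\le\bar\Phi(\sqrt{2u})$ for $u>0$.

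**(F2)** [7, Proposition 10.4]. The least singular value of an $(m+d)\times m$ standard Gaussian matrix, $d\ge4$, satisfies
$$P\big(1/s_{\min}\ge te\sqrt{m+d}/(d+1)\big)\le t^{-d},\qquad t\ge1 .$$
For an $(n-2)\times m$ matrix with $m/n\to\xi\in(0,1)$, this gives $P(s_{\min}<c_1\sqrt n)\le e^{-cn}$ for some $c_1>0$. It also gives $Es_{\min}^{-q}\le C_qn^{-q/2}$ for fixed $q$.

**(F3)** [2, Theorem 8]. A nonzero polynomial $F$ of degree at most four in a Gaussian vector satisfies $P(|F|\le\varepsilon E|F|)\le C\varepsilon^{1/4}$, with $C$ universal.

### S1.1 The marginal distribution

Put $N=n-1$. Under $H_0$, there is an $N\times p$ matrix $Z$ with i.i.d. $N(0,\Sigma)$ rows whose first row is $g'$ and whose other rows have Gram matrix $W$. By the Sherman–Morrison formula,
$$L_S:=\log(1+T_S)=-\log\operatorname{dist}^2(e_1,\operatorname{span}Z_S),$$
where span means column span. We denote the right side by $L(Z_S)$.

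For a standard Gaussian $N\times m$ matrix, project away the first $j$ columns. Rotation invariance gives the classical beta decomposition (see [14])
$$L=A_j+R_j,\qquad e^{-A_j}\sim\mathrm{Beta}\big(\tfrac{N-j}2,\tfrac j2\big),\qquad e^{-R_j}\sim\mathrm{Beta}\big(\tfrac k2,\tfrac{m-j}2\big).$$
Here $A_j$ depends only on the first $j$ columns, $R_j$ is independent of them, and $A_0=R_m=0$. Define
$$a_j=\log Ee^{A_j}=\log\frac{N-2}{N-j-2},\qquad U_j=A_j-a_j,\qquad \omega_j(s)=\log Ee^{sU_j}.$$

We also use the scales
$$\ell=\log B,\qquad \sigma^2=\frac{2\xi}{n(1-\xi)},\qquad H=\frac{\sqrt{2\ell}}{\sigma},\qquad w=\sigma\sqrt{2\ell},\qquad t_*=\frac1{B\ell}.$$
Under (A1) we have $H\asymp\sqrt{n\ell}=o(n)$, $w\asymp\sqrt{\ell/n}\to0$ and $Hw=2\ell\to\infty$. The definition of $\theta$ says that $\tau^2\xi H\to\theta$.

**Lemma S1.** *Suppose that $m/n\to\xi\in(0,1)$. Uniformly in $1\le j\le m$, for fixed $q\ge1$ and $c_0>0$,*
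$$Ee^{s|U_j|}\le2e^{Cjs^2/n^2}\ \ (1\le s\le k/4),\qquad \|U_j\|_q\le C_q\frac{\sqrt j}{n},\qquad P(|U_j|>c_0)\le e^{-cn}.$$
*Under (A1), fix $\gamma>0$ and let $r=\lceil\gamma^2n^2/(2H^2)\rceil$. Then $r=o(n)$, and $\omega_r(s_nH)\to\gamma^2s^2/2$ whenever $s_n\to s$. In particular, $HU_r\Rightarrow N(0,\gamma^2)$.*

*Proof.* The beta integral gives
$$\omega_j''(s)=(\log\Gamma)''\big(\tfrac{N-j}2-s\big)-(\log\Gamma)''\big(\tfrac N2-s\big).$$
Recall that $-(\log\Gamma)'''(x)\sim x^{-2}$. Hence $\omega_j''(s)\le Cj/n^2$ for $|s|\le k/4$, and $\omega_j''(s)\sim2j/n^2$ when $j$ and $s$ are $o(n)$.

Since $\omega_j(0)=\omega_j(1)=0$, we have $\omega_j(s)=\frac12s(s-1)\omega_j''(s^*)$ for some $s^*$ in the convex hull of $\{0,1,s\}$. This proves the first bound. Taking $s=k/(4\sqrt j)$ gives the moment bound. Markov's inequality, with $s$ a small multiple of $n$, gives the tail bound. The last statements follow from the same formula, because $r\asymp n/\ell\to\infty$. ∎

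For $j\le m/2$, the density of $R_j$ is
$$f_j(y)=e^{-V_j(y)}\propto e^{-ky/2}(1-e^{-y})^{(m-j)/2-1},\qquad y>0 .$$
It is log-concave, and $V_j''$ is decreasing. Its mode is $y_j=\log\{(N-j-2)/k\}=y_0-a_j$. Differentiation gives
$$V_j'(y_j+x)=\frac k2\cdot\frac{e^x-1}{e^x-q_j},\qquad q_j=\frac{k}{N-j-2}.\tag{S1}$$
The $q_j$ stay bounded away from one, and $|q_j-q_0|\le Cj/n$. We can therefore fix $c_0>0$ such that $V_j''(y_j+x)\asymp n$ for $|x|\le2c_0$. Together with convexity, this gives $f_j(y_j)\asymp\sqrt n$.

Let $G_j(y)=P(R_j>y)$, $Q_j=G_j^{-1}$ and $h_j=f_j/G_j$. Log-concavity implies that $\log G_j$ is concave and $h_j$ is increasing. We omit the subscript when $j=0$, so that the p-value of $S$ is $G(L_S)$.

**Lemma S2.** *Assume (A1), and let $j=o(n)$. For fixed $x>0$,*
$$h_j(y_j+xw)\sim xH,\qquad G_j(y_j+xw)=B^{-x^2+o(1)},\qquad 1-G_j(y_j-xw)=B^{-x^2+o(1)}.$$
*Consequently, $|Q_j(t)-y_j|\le(1+o(1))w$ uniformly on $[t_*,1-t_*]$, and $Q_j(t)=y_j+(1+o(1))w$ uniformly on $[t_*,\ell/B]$. Also, $f\ge B^{-5}$ on $I=[y_0-2w,y_0+2w]$.*

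*Proof.* By (S1), $V_j''\sim\sigma^{-2}$ uniformly within distance $O(w)$ of the mode. At $y=y_j+xw$ this gives $V_j'(y)\sim xH$ and $f_j(y)=f_j(y_j)B^{-x^2+o(1)}$. Now
$$\frac1{h_j(y)}=\int_0^\infty e^{-[V_j(y+u)-V_j(y)]}\,du,$$
and the bracket lies between $uV_j'(y)$ and $uV_j'(y)+Cnu^2$. Since $n=o(H^2)$, we obtain $h_j(y)\sim xH$. The formula for $G_j=f_j/h_j$ follows, because $f_j(y_j)/H\asymp\ell^{-1/2}$.

The left tail is treated in the same way, restricting the integral to $u\le c_0$ for the lower bound. The remaining statements follow by monotonicity. ∎

**Lemma S3.** *Assume (A1), and let $r$ be as in Lemma S1. Uniformly for $t_*\le t<1$,*
$$Q(t)\le Q_r(t)+a_r+\frac{\gamma^2/2+o(1)}{H}.$$

*Proof.* Let $h^*=h_r(Q_r(t_*))$ and $b=\omega_r(h^*)/h^*$. Lemmas S1 and S2 give $h^*\sim H$ and $b=(\gamma^2/2+o(1))/H$.

Take $y=Q_r(t)$ and $v=h_r(y)\in(0,h^*]$. Convexity of $\omega_r$ gives $\omega_r(v)\le vb$. Concavity of $\log G_r$ gives $G_r(y+d)\le te^{-vd}$ for every real $d$. Hence
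$$G(y+a_r+b)=EG_r(y+b-U_r)\le t\,e^{\omega_r(v)-vb}\le t.\qquad∎$$

### S1.2 The effect of overlap

Consider a family $(Z_S)$ of $N\times m$ matrices, indexed by a random label $S$. The rows are i.i.d. and centered, jointly Gaussian across labels, and have nonsingular covariance for each label. Put $L_S=L(Z_S)$, and let $E_S$ denote the average over the label only.

Let $\kappa(S,\tilde S)$ be the sum of the squared canonical correlations between a row of $Z_S$ and the same row of $Z_{\tilde S}$. We use the following condition, with $S$ and $\tilde S$ independent:
$$Ee^{s\kappa(S,\tilde S)}\le\exp(Csn^2/p),\qquad0\le s\le2.\tag{O}$$

Random subsets satisfy (O) when the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. Indeed,
$$\kappa\le C_0^2\|\Sigma_{S\tilde S}\|_F^2=\sum_{i\in S}b_i,\qquad b_i=C_0^2\sum_{j\in\tilde S}\Sigma_{ij}^2 .$$
Here $0\le b_i\le C_0^4$ and $\sum_{i=1}^pb_i\le C_0^4m$. Given $\tilde S$, comparison with sampling with replacement [9, Theorem 4] yields
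$$E_Se^{s\kappa}\le\Big(p^{-1}\sum_ie^{sb_i}\Big)^m\le(1+Csm/p)^m .$$

**Lemma S4.** *Under (O), there is a random variable $J\in\{0,\dots,m\}$ with $Ee^{sJ}\le\exp(Csn^2/p)$ for $0\le s\le1$, such that for every $\psi$ with $E\psi(L)^2<\infty$,*
$$\operatorname{Var}\{E_S\psi(L_S)\}\le Ev_J(\psi),\qquad v_j(\psi):=\operatorname{Var}E[\psi(A_j+R_j)\mid A_j].$$

*Proof.* The variance equals the average of $\operatorname{Cov}(\psi(L_S),\psi(L_{\tilde S}))$ over independent labels. Fix two labels, with canonical correlations $\rho_1,\dots,\rho_m$. Since $L$ depends only on the column span, we may pass to canonical variates. The pairs of columns are then independent, and the two standard Gaussian columns of pair $i$ have correlation $\rho_i$.

Expand $\Psi=\psi\circ L$ in Hermite components $\Psi_d$, where $d_i$ is the degree in column $i$. The function $\Psi$ is even in each column, so only even degrees occur. Therefore
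$$\operatorname{Cov}=\sum_{d\ne0}\prod_i\rho_i^{d_i}\,\|\Psi_d\|_2^2\ \le\ \sum_{d\ne0}\ \prod_{i:d_i>0}\rho_i^2\,\|\Psi_d\|_2^2 .$$

Form a random set by including each column $i$ independently with probability $\rho_i^2$. The last sum is the average variance of the conditional expectation of $\Psi$ given the columns in this set. By symmetry it equals $Ev_J(\psi)$, where $J$ is the size of the set. Finally, $E[e^{sJ}\mid S,\tilde S]\le e^{(e^s-1)\kappa}\le e^{2s\kappa}$ for $s\le1$. Averaging over the labels completes the proof. ∎

Put $\nu=1+n^2/p$. Taking $s=1/\nu$ shows that $EJ^q\le C_q\nu^q$. Under (A1) we also have
$$\frac{\ell\nu}n\to0,\qquad E\big[J^qe^{CJ\ell/n}\big]\le C'\nu^q\ \ (q=1,2),\qquad P(J>m/2)\le e^{-cn}.\tag{S2}$$
The second bound uses the Cauchy–Schwarz inequality, and the third uses Markov's inequality with $s=1$.

Let $\hat G(y)=E_S\mathbf 1\{L_S>y\}$ and $\hat Q(t)=\inf\{y:\hat G(y)\le t\}$. These functions depend on the data. Given the data, the sampled statistics are i.i.d., and they have the same joint law as $\hat Q(t_1),\dots,\hat Q(t_B)$ for independent uniform $t_i$.

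**Lemma S5.** *Under (A1) and (O),*
$$\sup_{t_*\le t\le1-t_*}|\hat Q(t)-Q(t)|=o_P(1/H).$$

*Proof.* For $y\in I$ put $\psi_y=\mathbf 1\{\cdot>y\}/f(y)$ and $D(y)=\{\hat G(y)-G(y)\}/f(y)$. We bound $D(y_0)$ and the increments of $D$ by Lemma S4.

Let $1\le j\le m/2$ and $y=y_0+x$, with $|x|\le2w$. Then
$$E[\psi_y(L)\mid U_j=u]=\frac{G_j(y_j+x-u)}{f(y_0+x)} .$$
Subtracting the value at $u=0$ leaves
$$\mathcal I(x,u)=\int_0^u\pi(x,v)\,dv,\qquad \pi(x,v)=\frac{f_j(y_j+x-v)}{f(y_0+x)}.$$

For $|v|\le c_0$, formula (S1) gives
$$|V_j'(y_j+x-v)-V'(y_0+x)|\le C(j|x|+n|v|),\qquad |V_j'(y_j+x)|\le CH .$$
Integrating the first bound at $v=0$ gives $\pi(x,0)\le Ce^{Cjw^2}$. Convexity of $V_j$ gives $\pi(x,v)\le\pi(x,0)e^{CH|v|}$. Also, $|\partial_x\pi|\le C(jw+n|v|)\pi$. Thus, for $|u|\le c_0$,
$$|\mathcal I|\le C|u|\,e^{Cj\ell/n+CH|u|},\qquad |\partial_x\mathcal I|\le C|u|(jw+n|u|)\,e^{Cj\ell/n+CH|u|}.$$

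Substitute $u=U_j$ and restrict to $|U_j|\le c_0$. By Hölder's inequality and Lemma S1, the $L^2$ norms of the two right sides are at most
$$C\frac{\sqrt j}{n}e^{Cj\ell/n}\qquad\text{and}\qquad C\frac jn\,e^{Cj\ell/n}.$$
In the second bound, a factor $1+w\sqrt j$ was absorbed into the exponential.

The cases $|U_j|>c_0$ and $J>m/2$ have probability at most $e^{-cn}$. In these cases we use $|\psi_y|\le B^5=e^{o(n)}$. Lemma S4 and (S2) now give, for $y,y'\in I$,
$$\|D(y_0)\|_2\le C\frac{\sqrt\nu}n+e^{-cn},\qquad \|D(y)-D(y')\|_2\le C|y-y'|\frac\nu n+e^{-cn}.$$

Take a grid in $I$ that contains $y_0$, has mesh at most $1/n$, and has at most $n$ points. Summing successive increments yields
$$H\,E\max_{\rm grid}|D|\le C\Big(\sqrt{\frac{\ell\nu}n}+\frac{\ell\nu}n\Big)+o(1)\to0 .$$

Fix $\varepsilon\in(0,1)$ and $t\in[t_*,1-t_*]$. By Lemma S2, and since $1/n\ll1/H\ll w$, there are grid points $y^-<Q(t)<y^+$ whose distances from $Q(t)$ lie between $\varepsilon/(2H)$ and $\varepsilon/H$. On $I$ we have $|V'|\le CH$, so
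$$|G(y^\pm)-t|\ge c\,\varepsilon f(y^\pm)/H .$$
If $\max_{\rm grid}|D|<c\varepsilon/H$, then $\hat G(y^+)<t<\hat G(y^-)$, and hence $y^-\le\hat Q(t)\le y^+$. This holds for all such $t$ simultaneously. ∎

### S1.3 The alternative

Under (A2), $g\sim N(0,(1+\tau^2)\Sigma)$ independently of $W$. The whole family $(T_S)$ is therefore distributed as $1+\tau^2$ times the null family with the same $\Sigma$. With $\hat Q$ taken from that null family, the sampled values of $L_S$ can be represented as
$$L_i^{\rm alt}=\hat Q(t_i)+\log\big\{1+\tau^2(1-e^{-\hat Q(t_i)})\big\}.$$
All the $t_i$ lie in $[t_*,1-t_*]$ with probability at least $1-2/\ell$. Moreover, $1-e^{-y_0}\to\xi$ and $\tau^2\xi H\to\theta$. Lemmas S2 and S5 give
$$L_i^{\rm alt}=Q(t_i)+\frac{\theta+o_P(1)}H,\qquad\text{uniformly in }i\le B.\tag{S3}$$

## S2 Proofs of the theorems

### S2.1 Proof of Theorem 2.1

Regard $\varphi$ as a nondecreasing function of the vector $(L_{S_i})$, assigning p-value one to negative arguments. Fix $\gamma,\varepsilon>0$, and take $r$ from Lemma S1.

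*The null model.* Let $F$ be a $p\times r$ Vandermonde matrix with distinct nodes, so that every $m\times r$ submatrix $F_S$ has rank $r$. Consider the null covariance
$$\Sigma_\Delta=I_p+\Delta^2FF' .$$
We can write $Z=\Xi+\Delta\Upsilon F'$, where $\Xi$ and $\Upsilon$ are independent standard Gaussian matrices of sizes $N\times p$ and $N\times r$.

Let $\Theta_S$ be an $m\times(m-r)$ orthonormal basis of $\ker F_S'$. Multiplying $Z_S$ on the right by the invertible matrix $[F_S(F_S'F_S)^{-1}/\Delta,\ \Theta_S]$ shows that
$$\operatorname{span}Z_S=\operatorname{span}\big[\Upsilon+\Delta^{-1}\Xi_SF_S(F_S'F_S)^{-1},\ \Xi_S\Theta_S\big].$$
For fixed $n$, as $\Delta\to\infty$, it follows that $L_S$ converges almost surely to
$$L_S^\infty=L([\Upsilon,\Xi_S\Theta_S])=L(\Upsilon)+L(O'\Xi_S\Theta_S).$$
Here $O$ is an orthonormal basis of $(\operatorname{span}\Upsilon)^\perp$, chosen as a function of $\Upsilon$. Its first column is the normalized projection of $e_1$.

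Choose $\Delta=\Delta_n$ so large that $\max_i|L_{S_i}-L^\infty_{S_i}|\le1/n$ with probability at least $1-1/n$. Validity and monotonicity then imply
$$E\varphi\big((L^\infty_{S_i}-1/n)_{i\le B}\big)\le\alpha+o(1).\tag{S4}$$

*Its quantiles.* The term $L(\Upsilon)$ has the law of $a_r+U_r$. The matrix $O'\Xi$ is standard Gaussian, has $N-r$ rows, and is independent of $\Upsilon$. Hence $L(O'\Xi_S\Theta_S)$ has the law of $R_r$.

For the family $(O'\Xi_S\Theta_S)$ we have
$$\kappa(S,\tilde S)=\|\Theta_S'(I_p)_{S\tilde S}\Theta_{\tilde S}\|_F^2\le|S\cap\tilde S| .$$
So (O) holds, by the calculation for $\Sigma=I_p$. Apply Lemma S5 with $(n-r,m-r)$ in place of $(n,m)$. Since $r=o(n)$, the scale $H$ changes by a factor $1+o(1)$. The sampled values $L^\infty_{S_i}$ can thus be represented as
$$L_i^{\rm null}=a_r+U_r+Q_r(t_i)+o_P(1/H),\qquad\text{uniformly in }i.\tag{S5}$$

*The coupling.* Take the null and alternative data to be independent, and use the same uniforms $t_i$ in (S3) and (S5). Lemma S3 gives, uniformly in $i$,
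$$H\big(L_i^{\rm null}-1/n-L_i^{\rm alt}\big)\ \ge\ HU_r-\theta-\gamma^2/2-o_P(1).$$

The event $\mathcal E=\{HU_r\ge\theta+\gamma^2/2+\varepsilon\}$ is independent of $(L_i^{\rm alt})$. On $\mathcal E$, apart from an event of probability $o(1)$, the left side is nonnegative for every $i$. By (S4) and monotonicity,
$$\alpha+o(1)\ge P(\mathcal E)\,\mathrm{Power}(\varphi)-o(1).$$
Lemma S1 gives $P(\mathcal E)\to\bar\Phi\big((\theta+\gamma^2/2+\varepsilon)/\gamma\big)$. Let $\varepsilon\downarrow0$. Then take $\gamma=\sqrt{2\theta}$ if $\theta>0$, and let $\gamma\downarrow0$ if $\theta=0$. ∎

### S2.2 Proof of Theorem 2.2

In the representation (S3), $P_i=G(L_i^{\rm alt})$, so
$$\log(t_i/P_i)=\int_{Q(t_i)}^{L_i^{\rm alt}}h(y)\,dy .$$
By Lemma S2 and monotonicity of $h$, this is at most $\theta+o_P(1)$ uniformly in $i$. It equals $\theta+o_P(1)$ uniformly over those $i$ with $t_i\le\ell/B$.

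For independent uniforms, $\min_iBt_{(i)}/i$ is uniform on $(0,1)$ [15]. The first estimate therefore bounds the limiting power above by $\min\{1,\alpha e^\theta\}$.

For the reverse bound, fix $0<a<\min\{1,\alpha e^\theta\}$. Chernoff's inequality gives
$$P\big(t_{(i)}\le ai/B\text{ for some }i>\ell\big)\le\sum_{i>\ell}(ae^{1-a})^i\to0 .$$
With probability $a-o(1)$, we thus have $t_{(i)}\le ai/B$ for some $i\le\ell$. By the second estimate, the corresponding $i$ p-values are all at most $\alpha i/B$, apart from an event of probability $o(1)$. Then SH rejects. Let $a$ increase to its upper limit. ∎

### S2.3 Proof of Theorem 3.1

*Part (a).* Condition on the subsets. For each $S$, whitening gives
$$T_S=(g^\circ)'(\Xi'\Xi)^{-1}g^\circ,\qquad g^\circ=\Sigma_S^{-1/2}g_S,\qquad \Xi'\Xi=\Sigma_S^{-1/2}W_S\Sigma_S^{-1/2}.$$
Here $g^\circ$ is standard Gaussian, and $\Xi$ is an independent $(n-2)\times m$ standard Gaussian matrix. Let $s_1,\dots,s_m$ be its singular values.

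Define $\tilde T_S$ by replacing each $s_j$ with $\tilde s_j=\max\{s_j,c_1\sqrt n\}$ in the spectral decomposition of $\Xi'\Xi$. Given $W$, this is a positive semidefinite quadratic form in $g$. By (F2), $P(\tilde T_S\ne T_S)\le e^{-cn}$. Since $\beta=o(n)$,
$$E[e^{\beta\tilde T_S}\mid W]=e^{\Lambda(\Xi)},\qquad \Lambda(\Xi)=-\tfrac12\sum_{j=1}^m\log(1-2\beta/\tilde s_j^2).$$

Each summand is $C\beta n^{-3/2}$-Lipschitz in $s_j$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $\Lambda$ is $C\beta/n$-Lipschitz. Gaussian concentration and Jensen's inequality give
$$\operatorname{Var}(e^\Lambda)/(Ee^\Lambda)^2\le e^{C\beta^2/n^2}-1\to0 .$$

Next, $Ee^{2\beta\tilde T_S}\le e^{C\beta}=e^{o(n)}$. The event that $\tilde T_S\ne T_S$ or $T_S>2m/k$ has probability at most $e^{-cn}$. The Cauchy–Schwarz inequality therefore gives $Ee^\Lambda=c_n+o(1)$. Since $Ee^\Lambda\ge1$, we conclude that $e^\Lambda/c_n\to1$ in $L^2$. The law of $\Lambda$ does not depend on $S$ or $\Sigma$.

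Let $\tilde M=(Bc_n)^{-1}\sum_ie^{\beta\tilde T_{S_i}}$. By the triangle inequality, $E[\tilde M\mid W]\to1$ in $L^2$, uniformly in $\Sigma$ and the subsets. Also, $P(\tilde M\ne M)\le Be^{-cn}\to0$.

Given $W$, the function $\log\tilde M$ is convex in $g$, being a log-sum-exp of convex functions. By (F1), for $0<\varepsilon<u$,
$$P\big(\tilde M\ge e^{u-\varepsilon}E[\tilde M\mid W]\ \big|\ W\big)\le\bar\Phi\big(\sqrt{2(u-\varepsilon)}\big).$$
Thus $P(M\ge e^u)\le\bar\Phi(\sqrt{2(u-\varepsilon)})+o(1)$ uniformly. Let $\varepsilon\downarrow0$.

*Part (b).* Put $T_i^\circ=e^{Q(t_i)}-1$. These are i.i.d. copies of $T$. Since $\beta\sim\zeta(1-\xi)H$ and $e^{y_0}\to1/(1-\xi)$, formula (S3) gives
$$\beta T_i=\beta T_i^\circ+\zeta\theta+o_P(1),\qquad\text{uniformly in }i .$$
It remains to show that $(Bc_n)^{-1}\sum_ie^{\beta T_i^\circ}\ge1-o_P(1)$.

Fix $\zeta'\in(\zeta,1)$ and put $y'=y_0+\zeta'w$. Consider the probability density
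$$c_n^{-1}\exp\{-V(y)+\beta(e^y-1)\},\qquad 0<y\le\log(1+2m/k).$$
Its negative logarithm has second derivative at least $cn$. For fixed $x>0$, its first derivative at $y_0+xw$ is $(x-\zeta+o(1))H$. The mode is therefore $y_0+(\zeta+o(1))w$, and the mean squared distance from the mode is $O(1/n)$. Since $w\sqrt n\to\infty$, the mass below $y'$ tends to one. Equivalently, with $L=\log(1+T)$,
$$E\big[e^{\beta T}\mathbf 1\{L\le y'\}\big]\sim c_n .$$

Let $b=\exp\{\beta(e^{y'}-1)\}$. By Lemma S2,
$$c_n\ge b\,\{G(y')-e^{-cn}\}=b\,B^{-\zeta'^2+o(1)} .$$
The truncated average $(Bc_n)^{-1}\sum_ie^{\beta T_i^\circ}\mathbf 1\{Q(t_i)\le y'\}$ has mean tending to one. Its variance is at most $b/(Bc_n)\le B^{\zeta'^2-1+o(1)}\to0$. The full average is at least as large. ∎

### S2.4 Proof of Proposition 5.1

A projection matters only through its span. We can therefore take the label to be a Haar-distributed orthonormal $p\times m$ matrix $\Pi$, with $Z_\Pi=Z\Pi$. Theorem 3.1(a) is proved exactly as before. For the other statements, which assume (A1), we check (O) and the null construction.

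For well-conditioned $\Sigma$,
$$\kappa(\Pi,\tilde\Pi)\le C_0^2\sum_{i=1}^m\|\Pi'\Sigma\tilde\Pi_i\|^2,$$
where $\tilde\Pi_i$ is the $i$th column of $\tilde\Pi$. Given $\tilde\Pi$, each squared norm is stochastically at most $C_0^2b$, where $b\sim\mathrm{Beta}(m/2,(p-m)/2)$. The integer moments of $b$ are at most those of $\chi_m^2/p$. Hölder's inequality and $m/p\to0$ give, for $s\le2$,
$$Ee^{s\kappa}\le Ee^{sC_0^4mb}\le(1-2sC_0^4m/p)^{-m/2}\le e^{Csn^2/p}.$$

In Section S2.1, replace $F_S$ by $\Pi'F$ and $\Xi_S$ by $\Xi\Pi$. The matrix $\Pi'F$ has rank $r$ almost surely. The residual family has $\kappa\le\|\Pi'\tilde\Pi\|_F^2$, so it also satisfies (O). The rest of the proofs is unchanged. ∎

### S2.5 Proof of Theorem 5.2

We use the facts $ET\asymp1$ and $\operatorname{Var}T\asymp1/n$.

*Part (a).* Let $\mathcal F$ be generated by $W$ and the subsets, and put
$$v=E[\bar z^2\mid\mathcal F],\qquad d=B^{-1}\sum_iE[z_i^2\mid\mathcal F]-1 .$$
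Then $E[\hat s^2-1\mid\mathcal F]=d-v$.

We first show that $E|d|\le C/n$. With $\Omega=(\Xi'\Xi)^{-1}$ as in Section S2.3,
$$E[z_i^2\mid\mathcal F]=\frac{2\operatorname{tr}\Omega^2+(\operatorname{tr}\Omega-E\operatorname{tr}\Omega)^2}{\operatorname{Var}T}.$$
Apply the Poincaré inequality after truncating the singular values from below, and then remove the truncation using (F2). For $q=1,2$ this gives
$$\operatorname{Var}(\operatorname{tr}\Omega^q)\le4q^2E\sum_js_j^{-4q-2}\le Cn^{-2q}.$$
Each $E[z_i^2\mid\mathcal F]$ is therefore within $C/n$ of its mean, one, in $L^1$. This proves the claim.

By Markov's inequality, $P(\bar z^2>Kv)\le1/K$ and $P(|d|>K/(2n))\le C/K$. Outside these two events, rejection implies
$$|\hat s^2-1|+1/n\le v/K .$$
In particular, $v\ge K/n$ and $|d|\le v/2$.

On the $\mathcal F$-measurable event $\{v\ge K/n,\ |d|\le v/2\}$, we have $E[|\hat s^2-1|\mid\mathcal F]\ge v/2$. Given $\mathcal F$, the variable $\hat s^2-1$ is a polynomial of degree at most four in $g$. By (F3), the conditional probability that $|\hat s^2-1|\le v/K$ is at most $CK^{-1/4}$. For $K\ge1$, the size is thus at most $C(\xi)K^{-1/4}$, uniformly in $p$, $B$ and $\Sigma$. Choose $K$ so that this is at most $\alpha$.

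*Part (b).* First consider null data with the covariance of (A2), and mark their statistics by the superscript $0$. The decomposition $1+T=e^{A_j}e^{R_j}$ gives
$$z^0=c'\{a+(1+a)b\},\qquad a=e^{U_j}-1,\qquad b=e^{R_j}/Ee^{R_j}-1,$$
where $c'=E(1+T)/\mathrm{sd}(T)\asymp\sqrt n$. The variables $a$ and $b$ are independent and centered, and $c'^2Eb^2\le1$. Lemma S1 gives $\|a\|_4\le C\sqrt j/n$. Now
$$E[z^0\mid A_j]=c'a,\qquad E[(z^0)^2\mid A_j]=c'^2\{a^2+(1+a)^2Eb^2\}.$$
Hence $v_j(z^0)\le Cj/n$ and $v_j((z^0)^2)\le Cj^2/n^2$. The case $j=m$ shows that $\operatorname{Var}((z^0)^2)=O(1)$.

Averaging over $B$ sampled labels adds at most $\operatorname{Var}\psi(L)/B$ to the variance bound of Lemma S4. With $\varepsilon_n^2=\nu/n+B^{-1/2}$, we obtain
$$\bar z^0=O_P(\varepsilon_n),\qquad (\hat s^0)^2-1=O_P(\varepsilon_n^2).$$

Under the alternative, $z_i=(1+\tau^2)z_i^0+\tau^2ET/\mathrm{sd}(T)$. Put $u_n=\tau^2/(1+\tau^2)$. Then
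$$\frac{\bar z}{1+\tau^2}\ge c\,u_n\sqrt n-O_P(\varepsilon_n),\qquad \frac{\sqrt{|\hat s^2-1|+1/n}}{1+\tau^2}\le\sqrt{2u_n}+O_P(\varepsilon_n).$$
The assumption on $\tau$ says that $\tau^2\sqrt n\gg\varepsilon_n$. Since $n^{-1/2}\le\varepsilon_n=O(1)$, it implies $u_n\sqrt n\gg\varepsilon_n$ and $nu_n\to\infty$. The term $u_n\sqrt n$ therefore dominates all the others, and (5.1) holds with probability tending to one.

Finally, when $p\le n^2$ and $B\ge p$, both $n^{-1}$ and $n^{-1/2}B^{-1/4}$ are at most $p^{-1/2}$. ∎
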